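# A short proof of the asymptotic normality of the two-stage generalized least squares estimator in the growth curve model

Claude

*Autonomous unpublished manuscript*

Consider the growth curve model $\mathbf Y=\mathbf X\boldsymbol\Theta\mathbf Z'+\boldsymbol{\mathcal E}$, in which the rows of $\boldsymbol{\mathcal E}$ are independent and identically distributed with mean $\mathbf 0$ and covariance $\boldsymbol\Sigma$, and $\mathbf X'\mathbf X/n$ tends to a positive definite matrix $\mathbf R$. Hu and Yan showed that the two-stage generalized least-squares estimator of $\mathbf C\boldsymbol\Theta\mathbf D'$ is asymptotically normal, with limiting covariance $(\mathbf C\mathbf R^{-1}\mathbf C')\otimes(\mathbf D(\mathbf Z'\boldsymbol\Sigma^{-1}\mathbf Z)^{-1}\mathbf D')$. We derive their theorem, under the same assumptions, from one matrix identity and one inequality between characteristic functions. No central limit theorem is quoted, and no truncation, logarithmic expansion or generalized inverse is used. The consistency of the estimators at both stages is proved as well.

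## 1. Introduction

We study the growth curve model

$$\mathbf Y=\mathbf X\boldsymbol\Theta\mathbf Z'+\boldsymbol{\mathcal E}.\tag{1}$$

Here the $n\times p$ matrix $\mathbf Y$ is observed and the $m\times q$ matrix $\boldsymbol\Theta$ is unknown. The design matrices $\mathbf X$ ($n\times m$, $n>m$) and $\mathbf Z$ ($p\times q$) are known and have full column rank. The rows $\mathbf e_1',\dots,\mathbf e_n'$ of $\boldsymbol{\mathcal E}$ are independent and identically distributed, with mean $\mathbf 0$ and unknown positive definite covariance $\boldsymbol\Sigma$. As $n$ grows, $\mathbf Z$ and the error distribution stay fixed, and $\mathbf X$ consists of the first $n$ rows of one sequence $\mathbf x_1',\mathbf x_2',\dots$.

The model, with normal errors, goes back to Potthoff and Roy [10]. Hu and Yan [8] treated it without normality, in the setting just described (see Remark 4.5). Their main result, Theorem 4.2 of [8], is the asymptotic normality of a two-stage generalized least-squares estimator of $\boldsymbol\gamma=\mathbf C\boldsymbol\Theta\mathbf D'$.

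We know of two routes to this result. The proof in [8] uses a lemma on Moore–Penrose inverses, a lemma on the size of the design entries, and an expansion of the logarithm of a characteristic function into three sums. Both lemmas reappear in the extension by Hu, Yan and You [9]. The other route is the usual one for linear regression, in which one verifies Lindeberg's condition and quotes the Lindeberg–Feller theorem; see Eicker [4], van der Vaart [11], Example 2.28, and Freedman [6]. It is brief because the normal approximation is left to the quoted theorem, of which Chin [3] gives a short proof.

The purpose of this paper is to give a proof that includes the normal approximation and spends about as much space on it as the second route spends on checking Lindeberg's condition. We keep $(\mathbf X'\mathbf X)^{-1}$ outside the sum of the errors, so that the weights form a single sequence. We then compare the error distribution directly with the normal distribution having the same covariance.

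The theorem is Hu and Yan's, and the devices used here are classical. Exchanging summands for normal ones is Lindeberg's idea (see [3]); for the use of products of characteristic functions, see Feller [5], Chapter XV, and Billingsley [2], Section 27. Passing from the last row of a growing design to all of its rows is a standard step; see Anderson [1], Section 2.6. Substituting a consistent covariance estimator is as in Zellner [12]. Only the simplification of the whole argument is claimed.

Section 2 introduces the estimator and the matrix identity. Section 3 deals with consistency. Section 4 proves asymptotic normality and compares the proof with the two routes above.

## 2. Preliminaries

For a vector or matrix $\mathbf A$, put $\|\mathbf A\|^2=\operatorname{tr}(\mathbf A'\mathbf A)$. The symbols $\to_P$ and $\to_d$ stand for convergence in probability and in distribution. We write $\mathbf G\sim\mathcal N_{m\times p}(\mathbf 0,\mathbf A\otimes\mathbf V)$ when $\operatorname{vec}(\mathbf G')$ is normal with mean $\mathbf 0$ and possibly singular covariance $\mathbf A\otimes\mathbf V$. Equivalently,

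$$\mathrm E\exp\{\mathrm i\operatorname{tr}(\mathbf T\mathbf G)\}=\exp\{-\tfrac12\operatorname{tr}(\mathbf V\mathbf T\mathbf A\mathbf T')\}\quad\text{for all }p\times m\text{ matrices }\mathbf T.\tag{2}$$

Substituting $\mathbf M\mathbf T\mathbf L$ for $\mathbf T$ shows that, for constant matrices $\mathbf L$ and $\mathbf M$,

$$\mathbf L\mathbf G\mathbf M\sim\mathcal N\big(\mathbf 0,(\mathbf L\mathbf A\mathbf L')\otimes(\mathbf M'\mathbf V\mathbf M)\big).\tag{3}$$

We use the following general limit theorems, all found in [11], Chapter 2.

- *Weak law of large numbers.* Averages of independent, identically distributed, integrable random variables converge in probability to their mean.
- *Lévy's continuity theorem.* If the characteristic functions of $\mathbf U_n$ converge pointwise to that of $\mathbf U$, then $\mathbf U_n\to_d\mathbf U$.
- *Continuous mapping and Slutsky's theorem.* Let $\mathbf L_n\to_P\mathbf L$ and $\mathbf M_n\to_P\mathbf M$, with constant limits. Then $f(\mathbf L_n)\to_P f(\mathbf L)$ if $f$ is continuous at $\mathbf L$, and $\mathbf L_n\mathbf U_n\mathbf M_n\to_d\mathbf L\mathbf U\mathbf M$ if $\mathbf U_n\to_d\mathbf U$. No independence is required.

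The first-stage estimator is

$$\hat{\boldsymbol\Sigma}_n=\frac{\mathbf Y'(\mathbf I_n-\mathbf P_X)\mathbf Y}{n-m},\qquad \mathbf P_X=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'.\tag{4}$$

For a positive definite $p\times p$ matrix $\mathbf A$, let

$$\mathbf B(\mathbf A)=\mathbf A^{-1}\mathbf Z(\mathbf Z'\mathbf A^{-1}\mathbf Z)^{-1},\tag{5}$$

and let $\mathbf B(\mathbf A)=\mathbf B(\mathbf I_p)$ for every other symmetric $\mathbf A$. The function $\mathbf B$ is continuous at $\boldsymbol\Sigma$, since symmetric matrices near $\boldsymbol\Sigma$ are positive definite and inversion is continuous.

Fix arbitrary matrices $\mathbf C$ ($s\times m$) and $\mathbf D$ ($t\times q$). The two-stage generalized least-squares estimator of $\boldsymbol\gamma=\mathbf C\boldsymbol\Theta\mathbf D'$ is

$$\hat{\boldsymbol\gamma}_n=\mathbf C(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf Y\,\mathbf B(\hat{\boldsymbol\Sigma}_n)\mathbf D'.\tag{6}$$

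This is estimator (7) of [8] whenever the latter is defined, that is, whenever $\hat{\boldsymbol\Sigma}_n$ is invertible. Our convention for singular $\hat{\boldsymbol\Sigma}_n$ makes it unnecessary to assume a continuous error distribution.

**Lemma 2.1.** *With $\mathbf R_n=\mathbf X'\mathbf X/n$ and $\mathbf U_n=\mathbf X'\boldsymbol{\mathcal E}/\sqrt n$,*

$$\sqrt n(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma)=\mathbf C\mathbf R_n^{-1}\,\mathbf U_n\,\mathbf B(\hat{\boldsymbol\Sigma}_n)\mathbf D'.\tag{7}$$

**Proof.** Insert (1) into (6) and use $\mathbf Z'\mathbf B(\hat{\boldsymbol\Sigma}_n)=\mathbf I_q$. □

## 3. Consistency

We begin with the factor $\mathbf B(\hat{\boldsymbol\Sigma}_n)$ in (7). Since $\mathrm E(\boldsymbol{\mathcal E}\boldsymbol{\mathcal E}')=\operatorname{tr}(\boldsymbol\Sigma)\mathbf I_n$, every constant matrix $\mathbf L$ with $n$ columns satisfies

$$\mathrm E\|\mathbf L\boldsymbol{\mathcal E}\|^2=\|\mathbf L\|^2\operatorname{tr}(\boldsymbol\Sigma).\tag{8}$$

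The next proof is that of Theorem 3.1 in [8], included for completeness.

**Theorem 3.1.** *In model (1), $\hat{\boldsymbol\Sigma}_n\to_P\boldsymbol\Sigma$, and hence $\mathbf B(\hat{\boldsymbol\Sigma}_n)\to_P\mathbf B(\boldsymbol\Sigma)$.*

**Proof.** Because $(\mathbf I_n-\mathbf P_X)\mathbf X=\mathbf 0$,

$$\frac{n-m}{n}\,\hat{\boldsymbol\Sigma}_n=\frac1n\sum_{l=1}^n\mathbf e_l\mathbf e_l'-\frac1n(\mathbf P_X\boldsymbol{\mathcal E})'(\mathbf P_X\boldsymbol{\mathcal E}).$$

The first term tends to $\boldsymbol\Sigma$ in probability by the law of large numbers. The second tends to $\mathbf 0$ in probability, since (8) gives $\mathrm E\|\mathbf P_X\boldsymbol{\mathcal E}\|^2=m\operatorname{tr}(\boldsymbol\Sigma)$. □

The remaining results use the design condition of [8]:

$$\mathbf R_n\to\mathbf R,\qquad\mathbf R\text{ positive definite}.\tag{9}$$

It gives the consistency of the second stage at once, although Section 4 does not need this fact.

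**Theorem 3.2.** *If (9) holds, then $\hat{\boldsymbol\gamma}_n\to_P\boldsymbol\gamma$.*

**Proof.** By (8), $\mathrm E\|\mathbf U_n\|^2=\operatorname{tr}(\mathbf R_n)\operatorname{tr}(\boldsymbol\Sigma)$ is bounded, so $\mathbf U_n/\sqrt n\to_P\mathbf 0$. Divide (7) by $\sqrt n$ and apply (9) and Theorem 3.1. □

## 4. Asymptotic normality

It remains to find the limit of the middle factor in (7).

**Lemma 4.1.** *If (9) holds, then $\mathbf U_n\to_d\mathbf U\sim\mathcal N_{m\times p}(\mathbf 0,\mathbf R\otimes\boldsymbol\Sigma)$.*

**Proof.** Let $\varphi(\mathbf u)=\mathrm E\exp(\mathrm i\mathbf u'\mathbf e_1)$ and $\psi(\mathbf u)=\exp(-\frac12\mathbf u'\boldsymbol\Sigma\mathbf u)$. Fix a $p\times m$ matrix $\mathbf T$ and put $\mathbf a_l=\mathbf T\mathbf x_l$, so that $\operatorname{tr}(\mathbf T\mathbf U_n)=\sum_{l=1}^n\mathbf a_l'\mathbf e_l/\sqrt n$. By independence,

$$\begin{aligned}
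\Big|\mathrm E\,\mathrm e^{\mathrm i\operatorname{tr}(\mathbf T\mathbf U_n)}-\mathrm e^{-\operatorname{tr}(\boldsymbol\Sigma\mathbf T\mathbf R_n\mathbf T')/2}\Big|
&=\bigg|\prod_{l=1}^n\varphi\Big(\frac{\mathbf a_l}{\sqrt n}\Big)-\prod_{l=1}^n\psi\Big(\frac{\mathbf a_l}{\sqrt n}\Big)\bigg|\\
&\le\sum_{l=1}^n\Big|(\varphi-\psi)\Big(\frac{\mathbf a_l}{\sqrt n}\Big)\Big|.
\end{aligned}\tag{10}$$

The inequality follows by exchanging the factors one at a time, all of them having modulus at most $1$.

Since $\mathrm E\|\mathbf e_1\|^2<\infty$, differentiation under the expectation shows that $\varphi$ is $C^2$, with value $1$, gradient $\mathbf 0$ and Hessian $-\boldsymbol\Sigma$ at the origin. The same is true of $\psi$. So, given $\varepsilon>0$, Taylor's theorem provides $\delta>0$ such that

$$|(\varphi-\psi)(\mathbf u)|\le\varepsilon\|\mathbf u\|^2\qquad\text{for }\|\mathbf u\|\le\delta.\tag{11}$$

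The averages $c_n=n^{-1}\sum_{l=1}^n\|\mathbf a_l\|^2=\operatorname{tr}(\mathbf T\mathbf R_n\mathbf T')$ converge, so

$$\|\mathbf a_l\|^2/l=c_l-(1-1/l)\,c_{l-1}\to0.$$

Thus $\|\mathbf a_l\|\le\delta\sqrt l$ with finitely many exceptions. For large $n$ we therefore have $\|\mathbf a_l\|\le\delta\sqrt n$ for every $l\le n$, the exceptions included, and (11) bounds the sum in (10) by $\varepsilon c_n$.

As $\varepsilon$ is arbitrary, the left side of (10) tends to $0$. Since $\mathbf R_n\to\mathbf R$, the lemma follows from (2) and Lévy's continuity theorem. □

We can now read off the main theorem of [8].

**Theorem 4.2.** *If (9) holds in model (1), then*

$$\sqrt n(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma)\to_d\mathcal N_{s\times t}\big(\mathbf 0,(\mathbf C\mathbf R^{-1}\mathbf C')\otimes(\mathbf D(\mathbf Z'\boldsymbol\Sigma^{-1}\mathbf Z)^{-1}\mathbf D')\big).$$

**Proof.** By Theorem 3.1, Lemma 4.1 and Slutsky's theorem, the right side of (7) converges in distribution to $\mathbf C\mathbf R^{-1}\mathbf U\mathbf B(\boldsymbol\Sigma)\mathbf D'$. By (3), this matrix has the stated law, because $\mathbf R^{-1}\mathbf R\mathbf R^{-1}=\mathbf R^{-1}$ and $\mathbf B(\boldsymbol\Sigma)'\boldsymbol\Sigma\mathbf B(\boldsymbol\Sigma)=(\mathbf Z'\boldsymbol\Sigma^{-1}\mathbf Z)^{-1}$. □

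The standardized form, used for testing $\boldsymbol\gamma=\mathbf 0$, follows in the same way.

**Corollary 4.3.** *If (9) holds and $\mathbf C$ and $\mathbf D$ have full row rank, then*

$$(\mathbf C\mathbf R_n^{-1}\mathbf C')^{-1/2}\,\sqrt n(\hat{\boldsymbol\gamma}_n-\boldsymbol\gamma)\,\big(\mathbf D(\mathbf Z'\hat{\boldsymbol\Sigma}_n^{-1}\mathbf Z)^{-1}\mathbf D'\big)^{-1/2}\to_d\mathcal N_{s\times t}(\mathbf 0,\mathbf I_s\otimes\mathbf I_t),$$

*where the left side may be given any value when $\hat{\boldsymbol\Sigma}_n$ is singular.*

**Proof.** By Theorem 3.1, $\hat{\boldsymbol\Sigma}_n$ is invertible with probability tending to $1$. The outer factors converge in probability to the inverse square roots of the two covariance factors in Theorem 4.2. Apply Slutsky's theorem and (3). □

*Remark 4.4.* The following steps of the earlier routes have been removed.

(a) *Generalized inverses.* Lemma 3.2 of [8] uses a block decomposition to get around the discontinuity of the Moore–Penrose inverse. Formula (5) contains only ordinary inverses.

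(b) *The logarithmic expansion.* Displays (19)–(32) of [8] expand both $\varphi$ and the logarithm, and then treat three sums. In (10) the normal product is evaluated exactly, so there is only one remainder.

(c) *The rate for the design entries.* Lemma 4.1 of [8] gives the order $O(n^{-1/2})$ for the entries of $\sqrt n(\mathbf X'\mathbf X)^{-1}\mathbf X'$, and it is applied to all columns at once. That rate need not hold uniformly. Take $m=1$, with $x_l=\sqrt{2k-1}$ if $l=k^2$ and $x_l=0$ otherwise. Then $\mathbf R_n=\lfloor\sqrt n\rfloor^2/n\to1$, but for $n=k^2$ the last entry is $\sqrt{2k-1}/k\sim\sqrt2\,n^{-1/4}$. Our proof needs no rate and covers such designs.

(d) *The Lindeberg–Feller theorem.* The second route also needs (7), Theorem 3.1 and the smallness of the weights $\mathbf a_l/\sqrt n$. It must then verify Lindeberg's condition by truncation, and the quoted theorem still has to be proved. In [3], that proof takes a smoothing lemma, a truncated Taylor estimate and a second Lindeberg estimate for the normal summands; the Cramér–Wold device is then needed for vectors. Here (10), (11) and Lévy's theorem replace all of this. The saving is possible because all summands are described by the one function $\varphi$, so that a single Taylor estimate at the origin serves for every term.

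*Remark 4.5.* Two assumptions in Section 1 are not part of the displayed model of [8], but both are made there. The row-by-row growth of $\mathbf X$ is stipulated in its Section 2, and independent, identically distributed error rows are used in the proofs of its Theorems 3.1 and 4.2. Neither can simply be omitted, as two examples with identity matrices $\mathbf C$ and $\mathbf D$ show.

If $\mathbf X=(\sqrt n,0,\dots,0)'$, then $\mathbf R_n=1$ and $\mathbf U_n=\mathbf e_1'$. The limit of (7) is $\mathbf e_1'\mathbf B(\boldsymbol\Sigma)$, which need not be normal.

Next, as in Freedman [7], multiply independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows by one common random factor $\xi$. Let $\xi$ be independent of them and take two positive values, with $\mathrm E\xi^2=1$. The errors still have covariance $\mathbf I_n\otimes\boldsymbol\Sigma$. However, since $\mathbf B(\xi^2\mathbf A)=\mathbf B(\mathbf A)$, expression (7) is multiplied by $\xi$, and its limit is a non-normal scale mixture.

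We end with the grouped design of Potthoff and Roy [10].

*Example 4.6.* Subjects enter a study one at a time, and each belongs to one of $m$ groups. All are measured at the same $p$ distinct times $\tau_1,\dots,\tau_p$, and each group has a polynomial mean curve of degree at most $q-1$, where $q\le p$. Thus $\mathbf x_l$ is the indicator vector of the group of subject $l$, and the $j$th row of $\mathbf Z$ is $(1,\tau_j,\dots,\tau_j^{q-1})$.

If the group proportions tend to positive limits $\pi_1,\dots,\pi_m$, then (9) holds with $\mathbf R=\operatorname{diag}(\pi_1,\dots,\pi_m)$. By Theorem 4.2, the estimated coefficient vectors of the groups, centered and multiplied by $\sqrt n$, converge jointly to independent normal vectors with covariances $\pi_i^{-1}(\mathbf Z'\boldsymbol\Sigma^{-1}\mathbf Z)^{-1}$. The balanced case $\pi_i=1/m$ is Example 4.5 of [8].
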